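# How the threshold affects minimax subgroup identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup identification can be cast as estimating the set on which the conditional average treatment effect (CATE) exceeds a threshold $\theta$. The known minimax rates do not involve $\theta$. We ask whether some thresholds are harder than others. We use the model behind the R-Learner, in which the propensity score, the marginal outcome regression and the CATE are Hölder-smooth, and we take the covariate density as known. When the propensity score is the rougher nuisance function, the threshold can change the exponent of the rate.

We find the minimax risk as a function of both the sample size and $\theta$ in two settings. The first is a margin condition whose exponent is below the reciprocal of the smoothness of the CATE. Here the set of units who benefit can be estimated at a polynomial rate even if the propensity score has no smoothness, although no other fixed level set then has a uniformly consistent estimator. In the second setting, the CATE crosses the threshold with nonzero gradient. For sufficiently rough propensity scores, a new rate appears at $\theta=0$, and the root risk is first constant, then linear, then concave in $|\theta|$. It is attained by locating the zero set of the CATE and measuring effects from there. The bounds match up to constants, apart from a logarithm at one ratio of the smoothness indices.

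## 1 Introduction

A treatment that helps on average need not help everyone, and many studies aim to find out whom it helps. Let $Y$ be an outcome, $A$ a binary treatment, and $X$ covariates that suffice to control confounding. With $\mu_a(x)=\mathbb E(Y\mid A=a,X=x)$, the CATE is $\tau=\mu_1-\mu_0$. Bonvini, Kennedy and Keele (2023) formulate subgroup identification as estimation of
$$\Gamma(\theta)=\{x:\tau(x)>\theta\}.$$
They place Hölder conditions on $\tau$, $\mu_0$ and the propensity score $\pi$. Under a margin condition with exponent $\xi$ they obtain the rate $r_n^{1+\xi}$, where $r_n$ is the pointwise CATE rate of Kennedy et al. (2024). The threshold cannot matter in that model, because replacing $Y$ by $Y-\theta A$ moves it to zero and leaves $\mu_0$ unchanged.

The other standard model places smoothness on $\mu(x)=\mathbb E(Y\mid X=x)$. It underlies the R-Learner (Nie and Wager, 2021; Kennedy, 2023), and Bonvini et al. anticipated that their analysis would carry over to it directly. But the same substitution now turns $\mu$ into $\mu-\theta\pi$, which leaves the model if $\pi$ is rougher than $\mu$. This raises the question we study: *how does the difficulty of estimating $\Gamma(\theta)$ depend on $\theta$?*

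The closest result is that of Kennedy et al. (2024, Remark 1 and Appendix A). They show that, in this model, the pointwise CATE rate is governed by the smoothness of $\pi$ whenever $\pi$ is the rougher nuisance. Recent extensions of their theory concern global losses (Liu and Neykov, 2026) and the covariate design (Hou and Li, 2026). These rates are worst cases over the size of the effect. Passing them through the plug-in analysis of Audibert and Tsybakov (2007) or Rigollet and Vert (2009) gives the same bound at every threshold.

The reason to expect something different at zero is familiar: multiplying $\tau$ by a positive function does not change its sign. This fact is used in retargeted policy learning (Kallus, 2021) and in classification with label noise (Menon et al., 2016; Cannings et al., 2020). To our knowledge, its consequences for the minimax rates of CATE level sets have not been worked out.

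### 1.1 Our contribution

Let $\pi,\mu,\tau$ have smoothness $\alpha,\beta,\gamma$ on $[0,1]^d$, with $\alpha<\beta$. We prove two results, each uniformly over $|\theta|\le1$.

First, under a margin condition with $\xi\le1$ and $\xi\gamma<1$, the minimax risk is of order
$$\{r_n\vee a_n(\theta)\}^{1+\xi},\qquad a_n(\theta)=\left(\frac{|\theta|^{1+d/(4\alpha)}}{n}\right)^{1/\{1+d/(2\gamma)+d/(4\alpha)\}}.\tag{1}$$
For $\alpha=0$, meaning no smoothness of $\pi$, we read $a_n(\theta)=|\theta|$. The term $r_n$ depends on the nuisances only through $\alpha+\beta$.

Second, if $\tau$ has nonzero gradient at the level, the minimax risk is of order
$$\big[\rho_n\vee\{|\theta|H^{\gamma-1}\wedge a_n(\theta)\}\big]^2,\tag{2}$$
where $\rho_n$ and $H$ are explicit powers of $n$. A logarithmic gap remains if $\beta=d\alpha$. We determine exactly when $\rho_n$ is slower than $r_n$.

In both settings, zero is polynomially easier than every other fixed threshold if and only if $\alpha<(d/4)/\{1+d/(2\gamma)\}$. For example, take $d=2$, $\alpha=1/8$, $\beta=1$ and $\gamma=3$ in (2). The minimax risk is $n^{-3/8}$ at each fixed $\theta\ne0$, which is what the pointwise CATE rate suggests. At $\theta=0$ it is $n^{-33/47}$. Neither equals $r_n^2=n^{-3/4}$.

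## 2 Notation

We observe $n$ independent copies of $(X,A,Y)$, with $X\in\mathcal X=[0,1]^d$, $A\in\{0,1\}$ and $|Y|\le1$. The density of $X$ is $f$. Besides $\pi(x)=\mathbb P(A=1\mid X=x)$, $\mu$ and $\tau$, we use
$$N(x)=\operatorname{cov}(A,Y\mid X=x),\qquad V(x)=\pi(x)\{1-\pi(x)\}.$$
These satisfy $N=V\tau$. The loss is that of Bonvini et al.,
$$d_H(\widehat\Gamma,\Gamma)=\int_{\widehat\Gamma\triangle\Gamma(\theta)}|\tau(x)-\theta|f(x)\,dx .$$

For $b>0$, let $\lfloor b\rfloor$ be the largest integer strictly below $b$. The $b$-Hölder norm of a function bounds its derivatives up to order $\lfloor b\rfloor$ and the $(b-\lfloor b\rfloor)$-Hölder constants of the highest ones. The $0$-Hölder norm is the supremum norm.

We write $\|\cdot\|_q$ for the $L_q(\mathbb P)$ norm of a random variable, $\|\cdot\|_{L_p}$ for Lebesgue norms, and $|B|$ for volume. The symbols $\mathbb P_n$ and $\mathbb U_n$ denote averages over observations and over ordered pairs of distinct observations. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or $\theta$, and $n$ is taken sufficiently large.

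## 3 Estimation

### 3.1 Estimand & setup

**Definition 1 (Smoothness model).** Fix $0\le\alpha<\beta$, $\gamma>0$ and $L$. The model $\mathcal P$ consists of the distributions for which:

1. $f$ is a known function with $1/L\le f\le L$;
2. $1/L\le\pi\le1-1/L$;
3. the $\alpha$-Hölder norm of $\pi$, the $\beta$-Hölder norm of $\mu$ and the $\gamma$-Hölder norm of $\tau$ are at most $L$.

Knowledge of $f$ takes the place of the density estimation condition in Lemma 3 of Bonvini et al. We omit the case $\alpha\ge\beta$, where $\mu-\theta\pi$ is $\beta$-smooth and the threshold is irrelevant.

**Assumption 1 (Margin).** For some $\xi\in[0,1]$ and all $t>0$, $\ \mathbb P\{0<|\tau(X)-\theta|\le t\}\le c_0t^\xi$.

**Assumption 2 (Regular level).** We have $\gamma>1$ and $\alpha>0$. The set $D(\eta)=\{|\tau-\theta|\le\eta\}$ lies in $[\eta,1-\eta]^d$, and $|\nabla\tau|\ge\eta$ on it.

Denote the corresponding submodels by $\mathcal P_{\rm mar}(\theta)$ and $\mathcal P_{\rm reg}(\theta)$. Assumption 2 implies Assumption 1 with $\xi=1$. Let $s=(\alpha+\beta)/2$ and
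$$T(b)=1+\frac d{2\gamma}+\frac d{4b},\qquad T_s=\max\Big\{2+\frac d\gamma,\ T(s)\Big\},\qquad r_n=n^{-1/T_s}.$$

We begin with a version of the usual plug-in bound that allows a relative error.

**Proposition 1.** *Let Assumption 1 hold, and let $c>0$, $q\ge3\vee(2/c)$ and $r\ge1/n$. Suppose that $\|\widehat\tau(x)-\tau(x)\|_q\lesssim r+n^{-c}|\tau(x)-\theta|$ for all $x$. Then $\widehat\Gamma=\{\widehat\tau>\theta\}$ satisfies $\mathbb E\,d_H(\widehat\Gamma,\Gamma)\lesssim r^{1+\xi}$.*

*Proof.* By Markov's inequality, $x$ is misclassified with probability $\lesssim(r/|\tau(x)-\theta|)^q+n^{-2}$. The set $\{|\tau-\theta|\le r\}$ contributes $O(r^{1+\xi})$ to the risk. On the shell $2^jr<|\tau-\theta|\le2^{j+1}r$, the first term contributes $O(2^{j(1+\xi-q)}r^{1+\xi})$. Sum over $j\ge0$. ∎

All our estimators are built from estimates of weighted integrals of $N$ and $V$. Some weights will be concentrated in a thin layer around a curved surface.

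Let $S$ be a cube of side $h\ge n^{-1/d}$, with points written $(x',t)\in\mathbb R^{d-1}\times\mathbb R$. Suppose that $\Phi(x',t)=(x',g(x')+t)$ maps $S$ into $\mathcal X$, where $g$ is a polynomial of degree at most $\lfloor\gamma\rfloor$ with bounded coefficients. Call a bounded weight $\phi$ on $S$ *$v$-balanced* if $S$ is symmetric about $t=0$, $\phi$ vanishes for $|t|>v$, and
$$\int\phi(x',t)\,t^j\,dt=0\quad\text{for all }x'\text{ and }0\le j\le\lfloor\alpha\rfloor .$$
By convention, every bounded weight is $\infty$-balanced.

**Lemma 1.** *Fix $q$. For every $v$-balanced $\phi$ and $0<\ell\le n^{-1/d}$, there is an estimator $\widehat N(\phi)$ such that, uniformly over $\mathcal P$,*
$$\Big\|\widehat N(\phi)-\int_S\phi\,(N\circ\Phi)\Big\|_q\lesssim\|\phi\|_{L_1}\,\ell^\beta(\ell\wedge v)^\alpha+\frac{\|\phi\|_{L_2}}{n\ell^{d/2}} .$$
*There is also an estimator $\widehat V(\phi)$ of $\int_S\phi\,(V\circ\Phi)$ satisfying this bound with $\beta$ replaced by $\alpha$.*

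We call $\ell$ the resolution. The estimators are medians of second-order statistics of the type introduced by Laurent (1996) and Robins et al. (2008). The additional feature needed here is the smaller bias when $v<\ell$.

### 3.2 Bound on estimation error using local risk minimization

The set $\Gamma(\theta)$ is where $N-\theta V$ is positive. This function contains the poorly estimable quantity $V$ only through the product $\theta V$. However, it is in general no smoother than $\pi$, so local polynomial smoothing cannot be applied to it directly.

We use polynomials only to describe its sign. On each cube $B$ of a grid, we maximize an estimate of $\int_G(N-\theta V)$ over the sets $G=B\cap\{p>0\}$, where $p$ is a polynomial of degree at most $\lfloor\gamma\rfloor$. Appendix B gives the details. This procedure pays a price on every cube that comes close to the level, even if only a small part of the cube does. The next lemma shows that there are few such cubes.

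**Lemma 2.** *Let Assumption 1 hold with $\xi\gamma<1$. There are constants $K\in\mathbb N$ and $\Lambda$ with the following property. Call a closed cube $B$ of side $h$ flat if $\sup_B|\tau-\theta|\le\Lambda h^\gamma$. In the grid of side $h=K^{-j}$, the non-flat cubes with $\inf_B|\tau-\theta|\le t$ have total volume $\lesssim t^\xi$, for every $t\ge h^\gamma$.*

**Theorem 1.** *Suppose $\gamma\le1$ or $\xi\gamma<1$. For every $|\theta|\le1$ there is an estimator with*
$$\sup_{\mathcal P_{\rm mar}(\theta)}\mathbb E\,d_H(\widehat\Gamma,\Gamma)\lesssim\{r_n\vee a_n(\theta)\}^{1+\xi}.$$

### 3.3 Bound on estimation error using anchored R-Learners

In this section $\gamma>1$ and $\alpha>0$. We first modify the Lp-R-Learner of Kennedy et al. (2024) by giving its two components separate resolutions. Let
$$e(h)=\min_{\ell\le n^{-1/d}}\big\{\ell^{2\alpha}+(n^2\ell^dh^d)^{-1/2}\big\}\asymp(nh^d)^{-1/2}\vee(n^2h^d)^{-2\alpha/(4\alpha+d)} .\tag{3}$$

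**Definition 2 (Two-resolution learner).** Let $B\subset\mathcal X$ be a cube of side $h$. Let $\varphi$ be a basis of the polynomials of degree at most $\lfloor\gamma\rfloor$, orthonormal for the uniform distribution on $B$, with first entry 1. Using Lemma 1:

1. Estimate $R=|B|^{-1}\int_B\varphi N$ at resolution $h^{\gamma/(2s)}\wedge n^{-1/d}$.
2. Estimate $Q=|B|^{-1}\int_B\varphi\varphi^TV$ at the resolution that attains (3). Project the estimate, in Frobenius norm, onto the symmetric matrices with eigenvalues at least $(L-1)/L^2$.
3. Return $\widehat p=\varphi^T\widehat Q^{-1}\widehat R$.

**Lemma 3.** *If $h^\gamma\gtrsim r_n$, then*
$$\Big\|\sup_B|\widehat p-\tau|+h\sup_B|\nabla(\widehat p-\tau)|\Big\|_q\lesssim h^\gamma+e(h)\sup_B|\tau| .$$

*Proof.* Let $\varphi^Tb$ be the Taylor polynomial of $\tau$ at the center of $B$. Then $R=Qb+O(h^\gamma)$ and $|b|\lesssim h^\gamma+\sup_B|\tau|$. Hence
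$$\widehat Q^{-1}\widehat R-b=\widehat Q^{-1}\{\widehat R-R+O(h^\gamma)-(\widehat Q-Q)b\}.$$
By Lemma 1, the errors of $\widehat R$ and $\widehat Q$ are $O(h^\gamma)$ and $O\{e(h)\}$ in $L_q$. Equivalence of norms on polynomials and Taylor's theorem finish the proof. ∎

Define $H=H_n$ by
$$H^\gamma=n^{-1/T_*},\qquad T_*=T(\alpha)-\frac1\gamma\Big(1+\frac d{4\alpha}\Big).$$
The second entry on the right of (3) is at most $h^{\gamma-1}$ exactly when $h\ge H$. It is at most $h^\gamma/|\theta|$ exactly when $h^\gamma\ge a_n(\theta)$. In particular $a_n(H)=H^\gamma$.

**Corollary 1.** *Over $\mathcal P_{\rm mar}(\theta)$, thresholding the two-resolution learner attains risk $\lesssim r^{1+\xi}$, where $r=r_n\vee a_n(\theta)\vee H^\gamma$.*

*Proof.* Use a grid of side $h\asymp r^{1/\gamma}$, so that $(|\theta|+h)e(h)\lesssim r$. For $x\in B$ we have $\sup_B|\tau|\lesssim|\theta|+h+|\tau(x)-\theta|$. Apply Lemma 3 and Proposition 1. ∎

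If $T_*>T_s$ and $|\theta|<H$, the term $H^\gamma$ dominates, and this bound can be improved. Let $\nu=(d-1)/\gamma$. For $y\in[1/\gamma,1]$ define
$$\lambda_1(y)=\frac1{\alpha+\beta}\wedge\frac{1-\alpha y}\beta,\qquad\lambda_2(y)=\frac{1-y}{2\alpha}\wedge\frac{1-y-\alpha y}\alpha,$$
$$T_{\rm in}(y)=(2+\nu+y)\vee\frac{2+\nu+y+d\lambda_1(y)}2,\qquad T_{\rm out}(y)=\frac{2+\nu-y+d\lambda_2(y)}2 .$$
Set $\rho_n=n^{-1/T_0}$, where
$$T_0=\begin{cases}T_s&\text{if }T_*\le T_s,\\ \max_y\{T_{\rm in}(y)\wedge T_{\rm out}(y)\}&\text{if }T_*>T_s.\end{cases}$$
In the second case $T_s<T_0<T_*$, as shown in Appendix C.

*Remark 1.* If $T_*>T_s$ and $d\le3$, then
$$T_0=\max\left\{2+\nu+\frac{d-2\alpha(2+\nu)}{d+6\alpha},\ \ 1+\frac\nu2+\frac d{4s}+\frac{d(1-\alpha/s)}{2(d+4\alpha)}\right\}.$$
To see this, replace each $\lambda_i$ by its first entry, which can only increase $T_0$, and solve $T_{\rm in}=T_{\rm out}$. At the solution $d\lambda_2\ge5y$, and $d\lambda_1\ge3y$ if $\lambda_1$ determines $T_{\rm in}$. The first entry of $\lambda_i$ is the smaller one whenever it is at least $y$, so the replacement changed nothing.

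The improved estimator has three steps.

1. Fit $\widehat p$ at bandwidth of order $H$.
2. Write the zero set of $\tau$ locally as a graph, and estimate it by $\widehat g$ using weights concentrated in a thin layer. Errors in $V$ do little harm there, because they are multiplied by the distance to the graph.
3. Anchor the fit to this surface: $\widehat\tau(x)=\widehat p(x)-\widehat p(x',\widehat g(x'))$.

The result is a CATE estimator that is more accurate where the effect is small.

**Lemma 4.** *Suppose $T_*>T_s$, $|\theta|\le H$ and $\beta\ne d\alpha$. For each fixed $q$, the anchored learner of Appendix C satisfies*
$$\|\widehat\tau(x)-\tau(x)\|_q\lesssim\rho_n+H^{\gamma-1}|\tau(x)|,$$
*uniformly over $x\in\mathcal X$ and $\mathcal P_{\rm reg}(\theta)$. If $\beta=d\alpha$, the same holds with $\rho_n\log n$ in place of $\rho_n$.*

Write $b_n(\theta)=|\theta|H^{\gamma-1}\wedge a_n(\theta)$. Since $a_n$ is a concave power of $|\theta|$, the first entry is the smaller one exactly when $|\theta|\le H$.

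**Theorem 2.** *For every $|\theta|\le1$ there is an estimator with*
$$\sup_{\mathcal P_{\rm reg}(\theta)}\mathbb E\,d_H(\widehat\Gamma,\Gamma)\lesssim\{\rho_n\vee b_n(\theta)\}^2 .$$
*If $\beta=d\alpha$ and $T_*>T_s$, replace $\rho_n$ by $\rho_n\log n$.*

*Proof.* If $T_*\le T_s$ or $|\theta|\ge H$, then $r_n\vee a_n(\theta)\vee H^\gamma=r_n\vee b_n(\theta)$, and Corollary 1 applies. Otherwise combine Lemma 4 with Proposition 1, taking $r=\rho_n+|\theta|H^{\gamma-1}$. ∎

## 4 Minimax lower bound

We now show that the dependence on $\theta$ in these bounds is unavoidable.

**Theorem 3.** *Let $L$ be sufficiently large and, given $L$, let $c_0$ be sufficiently large and $\eta$ sufficiently small. Uniformly over $|\theta|\le1$,*
$$\inf_{\widehat\Gamma}\sup_{\mathcal P_{\rm mar}(\theta)}\mathbb E\,d_H(\widehat\Gamma,\Gamma)\gtrsim\{r_n\vee a_n(\theta)\}^{1+\xi}\quad\text{if }\xi\gamma\le d,$$
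$$\inf_{\widehat\Gamma}\sup_{\mathcal P_{\rm reg}(\theta)}\mathbb E\,d_H(\widehat\Gamma,\Gamma)\gtrsim\{\rho_n\vee b_n(\theta)\}^2 .$$

Together with Theorems 1 and 2, this proves (1) and (2). It also shows that Corollary 1 is sharp for every $\xi\gamma\le d$, provided $T_*\le T_s$ or $|\theta|\ge H$. When $T_*>T_s$ and $\beta\neq d\alpha$, the square root of the minimax risk at a regular level has three regimes.

| Threshold | Root minimax risk |
|---|---|
| $\lvert\theta\rvert\le\rho_nH^{1-\gamma}$ | $\rho_n$ |
| $\rho_nH^{1-\gamma}\le\lvert\theta\rvert\le H$ | $\lvert\theta\rvert H^{\gamma-1}$ |
| $H\le\lvert\theta\rvert\le1$ | $a_n(\theta)$ |

The proof uses Assouad's method with mixtures, as in Bonvini et al. Since $\mathbb E(AY\mid X)=\pi\mu+V\tau$, a change in $\tau$ can be hidden in two ways. One can correlate the fine oscillations of $\pi$ and $\mu$, or one can modulate the amplitude of the oscillations of $\pi$. Both devices come from the lower bounds for quadratic functionals and for the CATE (Robins et al., 2009; Kennedy et al., 2024).

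The second device hides only changes proportional to $\tau$, so it fails on the zero set. To obtain $\rho_n$, we use it outside a layer of width $\rho_n^y$. Inside the layer we use the first device, or leave the change unhidden. The exponents $T_{\rm out}(y)$ and $T_{\rm in}(y)$ measure the information in these two regions.

*Remark 2.* The constant 1 in the condition $\xi\gamma<1$ of Theorem 1 cannot be increased. Take $\xi=1$, $\theta=0$ and any $\gamma>1$. For small $\alpha>0$ we have $T_*>T_s$, and the minimax risk is at least of order $\rho_n^2\gg r_n^2$.

## 5 Conclusions

When the propensity score is rough and the marginal outcome regression is smoother, finding who benefits is easier than finding who benefits by more than a given amount. We have quantified the difference and the transition between the two problems.

Several questions remain. Under the margin condition alone, with $\gamma>1$ and $\xi\gamma\ge1$, our bounds match only in the cases listed after Theorem 3. We do not know whether the logarithm at $\beta=d\alpha$ is necessary. Our estimators use the covariate density and the smoothness indices, and they were designed to establish rates. Adaptive and practical versions would be valuable.

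## A Proof of Lemma 1

The map $\Phi$ preserves Lebesgue measure and changes Hölder norms by bounded factors, so we may take it to be the identity. Divide $S$ into congruent cells with side in $[\ell/3,\ell]$, an odd number along each axis. Let $\Pi$ be the orthogonal projection of $L_2(S)$ onto the piecewise polynomials of degree at most $\lfloor\beta\rfloor$. Its kernel $K$ is $O(\ell^{-d})$ and vanishes unless both arguments lie in the same cell. Define, with all weights zero outside $S$,
$$K_\phi(x_1,x_2)=K(x_1,x_2)\{\phi(x_1)+\phi(x_2)\}-\int\phi(x)K(x,x_1)K(x,x_2)\,dx,$$
$$\widetilde N=\mathbb P_n\frac{\phi(X)AY}{f(X)}-\mathbb U_n\frac{K_\phi(X_1,X_2)A_1Y_2}{f(X_1)f(X_2)} .$$

**Bias.** Direct calculation gives
$$\mathbb E\widetilde N-\int\phi N=\int\phi\,(\pi-\Pi\pi)(\mu-\Pi\mu).$$
Rescale a cell to unit size. The Taylor remainder of $\pi$ then has $\alpha$-Hölder norm $O(\ell^\alpha)$, and so does its projection. Hence so does $\pi-\Pi\pi$. Likewise $\mu-\Pi\mu$ has rescaled $\beta$-Hölder norm $O(\ell^\beta)$. The product therefore has rescaled $\alpha$-Hölder norm $O(\ell^{\alpha+\beta})$.

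This gives the claimed bias if $v\ge\ell/6$. If $v<\ell/6$, the support of $\phi$ lies in the middle layer of cells. The weight annihilates the Taylor polynomial of the product in $t$, and the remainder is $O\{\ell^{\alpha+\beta}(v/\ell)^\alpha\}$.

**Variance.** Let $\bar\phi$ be the cell average of $|\phi|$. Within a cell, $|K_\phi(x_1,x_2)|\lesssim\ell^{-d}\{|\phi(x_1)|+|\phi(x_2)|+\bar\phi\}$. Thus both marginal integrals of $|K_\phi|$ have $L_2$ norm $\lesssim\|\phi\|_{L_2}$, and $\iint K_\phi^2\lesssim\ell^{-d}\|\phi\|_{L_2}^2$. Hoeffding's decomposition gives
$$\operatorname{var}\widetilde N\lesssim\|\phi\|_{L_2}^2(n^{-1}+n^{-2}\ell^{-d})\lesssim\|\phi\|_{L_2}^2n^{-2}\ell^{-d}.$$

**Higher moments.** Take $q$ to be an integer. Let $\widehat N$ be the median of copies of $\widetilde N$ computed on $2q+1$ disjoint folds. By Chebyshev's inequality, its error exceeds $t$ times the claimed bound with probability $O(t^{-2(q+1)})$. Integrating gives the $L_q$ bound. For $\widehat V$, replace $Y$ by $A$. ∎

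## B Proofs of Lemma 2 and Theorem 1

### B.1 Proof of Lemma 2

The argument uses local polynomial approximation in the manner of Yomdin (1983). Wongkew (1993) proved that, for a nonzero polynomial of bounded degree and $t\le1$, the $t$-neighborhood of the part of its zero set in a fixed ball has volume $O(t)$. So if a cube is divided into $K^d$ closed children, the zero set meets at most a fraction $C_0/K$ of them. Here $C_0$ depends only on $d$ and $\gamma$. Fix $K$ with $C_0K^{\xi\gamma-1}\le1/2$.

There is a $\delta>0$ such that the same bound holds for $\{|p|\le\delta\sup|p|\}$, for every nonzero $p$ of degree at most $\lfloor\gamma\rfloor$. Otherwise, a sequence of normalized counterexamples with $\delta\to0$ would have a nonzero limit vanishing somewhere in each of too many children.

By Taylor's theorem we can now choose $\Lambda$ so large that, in each non-flat cube of side $h$, the set $\{|\tau-\theta|\le h^\gamma\}$ meets at most a fraction $C_0/K\le1/2$ of the children. In particular $\tau\ne\theta$ on at least half of every non-flat cube. Write $h_j=K^{-j}$. Assumption 1 then implies:

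($*$) Non-overlapping non-flat cubes contained in flat cubes of side $h_j$ have total volume $O(h_j^{\xi\gamma})$.

Call a cube of side $h_j$ *critical* if it is non-flat and $\inf|\tau-\theta|\le h_j^\gamma$ on it. Let $v_j$ be the total volume of these cubes. The parent of a critical cube is critical or flat, so
$$v_{j+1}\le(C_0/K)v_j+Ch_j^{\xi\gamma}.$$
By the choice of $K$, this gives $v_j\lesssim h_j^{\xi\gamma}$.

Finally let $h^\gamma\le t\le1$, the case $t>1$ being trivial. Take the smallest $h_i$ with $h_i^\gamma\ge t$. Each cube counted in the lemma lies in a cube of side $h_i$ that is critical or flat. The bound on $v_i$ and ($*$) complete the proof. ∎

### B.2 Proof of Theorem 1

Let $r=r_n\vee a_n(\theta)$ and take a grid of side $h\asymp r^{1/\gamma}$. On a grid cube $B$, put
$$M(G)=|B|^{-1}\int_GV(\tau-\theta),\qquad\widehat m(\phi)=|B|^{-1}\{\widehat N(\phi)-\theta\widehat V(\phi)\}.$$
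Use resolution $r^{1/(2s)}\wedge n^{-1/d}$ for $\widehat N$. For $\widehat V$, use $(r/|\theta|)^{1/(2\alpha)}\wedge n^{-1/d}$, or $n^{-1/d}$ if $\alpha\theta=0$. If $|\phi|\le1$ and $\phi$ is supported on a fraction $\delta$ of $B$, Lemma 1 and the definition of $r$ give
$$\Big\|\widehat m(\phi)-|B|^{-1}\int\phi V(\tau-\theta)\Big\|_q\lesssim r\sqrt\delta.\tag{4}$$

**Case $\gamma\le1$.** Include $B$ in $\widehat\Gamma$ if $\widehat m(1_B)>0$. This thresholds $\theta+\widehat m(1_B)/\bar V$, where $\bar V$ is the average of $V$ on $B$. That quantity is within $O(r)$ of $\tau(x)$ in $L_q$ for each $x\in B$, so Proposition 1 applies.

**Case $\gamma>1$.** Now $\xi<1$. Take $h\le r^{1/\gamma}$ to be a power of $1/K$. We chain robust estimates of increments, as in Bartl and Mendelson (2025).

The sets $B\cap\{p>0\}$ with $\deg p\le\lfloor\gamma\rfloor$ form a VC class. Hence their packing numbers for $\delta(G,G')=|G\triangle G'|/|B|$ grow polynomially (van der Vaart and Wellner, 1996, Theorem 2.6.4). For $2\le j\le J$, where $2^{-J}\asymp r$, let $\mathcal G_j$ be a maximal family with pairwise distances above $2^{-j}$ that contains $\emptyset$ and $B$. It has $O(2^{jD})$ members, for a constant $D$.

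For $G\in\mathcal G_J$, choose $G_j\in\mathcal G_j$ within distance $2^{-j}$ of $G$, taking $\emptyset$ or $B$ whenever possible. Set $G_1=\emptyset$ and
$$\widehat M(G)=\sum_{j=2}^J\widehat m(1_{G_j}-1_{G_{j-1}}).$$
Let $\widehat\Gamma\cap B$ be a maximizer $\widehat G$ of $\widehat M$ over $\mathcal G_J$.

Fix $\zeta<1/2$ with $k=\zeta/(1-\zeta)>\xi$. Let $\mathcal E_j$ be the largest absolute error among the increments at level $j$, and put $Z=r^{-1}\sum_j2^{j\zeta}\mathcal E_j$. By (4), for $q$ large,
$$\|Z\|_q\lesssim\sum_j2^{j(\zeta-1/2+2D/q)}\lesssim1 .$$
Clearly $|\widehat M-M|\le rZ$ on $\mathcal G_J$. For $G^\circ\in\{\emptyset,B\}$, the chains of $G$ and $G^\circ$ agree as long as $2^{-j}\ge\delta(G,G^\circ)$. Therefore
$$|(\widehat M-M)(G)-(\widehat M-M)(G^\circ)|\lesssim rZ\,\delta(G,G^\circ)^\zeta.\tag{5}$$

The loss on $B$ is of order $|B|\mathcal L$, where $\mathcal L=M(\Gamma\cap B)-M(\widehat G)$. The Taylor polynomial of $\tau-\theta$ has the wrong sign only where $|\tau-\theta|\lesssim r$. Comparing $\widehat G$ with the member of $\mathcal G_J$ nearest to its positivity set gives $\mathcal L\lesssim r(1+Z)$.

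If $t_B=\inf_B|\tau-\theta|>0$, then $\Gamma\cap B$ is $\emptyset$ or $B$, and $\delta(\widehat G,\Gamma\cap B)\lesssim\mathcal L/t_B$. By (5), $\mathcal L\lesssim rZ(\mathcal L/t_B)^\zeta$. Combining the two bounds,
$$\mathbb E\mathcal L\lesssim r\min\{1,(r/t_B)^k\}.$$
By Lemma 2, the non-flat cubes contribute at most $Cr\sum_{i\ge0}(2^ir)^\xi2^{-ik}\lesssim r^{1+\xi}$ to the risk. The flat cubes contribute $O(r^{1+\xi})$ by Assumption 1. ∎

## C Proof of Lemma 4

Write $\rho=\rho_n$. We treat $\beta\ne d\alpha$. Otherwise only (6) changes, by a factor $\log n$.

### Step 1: The exponents

The inequality $T_*>2+d/\gamma$ forces $\gamma>1+2\alpha$, which gives $T_{\rm out}(1/\gamma)=T_*$. Near $y=1/\gamma$, either $2s<\gamma$ and $\lambda_1=1/(2s)$, or $2s\ge\gamma$ and the first entry of $T_{\rm in}$ is the larger. In both cases $T_{\rm in}(1/\gamma)=T_s$, and $T_{\rm in}$ is strictly increasing near $1/\gamma$.

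The function $T_{\rm out}$ is strictly decreasing, with $T_{\rm out}(1)<T_{\rm in}(1)$. So there is a unique $y_*\in(1/\gamma,1)$ with
$$\max_{y\le y_*}T_{\rm in}(y)=T_{\rm out}(y_*).$$
This common value is $T_0$, and $T_s<T_0<T_*$.

### Step 2: The bandwidths

Round $H$ so that $1/H$ is an integer. Choose $h\asymp\rho^{1/\gamma}$ and $u\asymp\rho^{y_*}$, with $H/h$ an integer and $h/u$ a power of two. Define
$$E(v)=\min_{\ell\le n^{-1/d}}\big\{\ell^\beta(\ell\wedge v)^\alpha+(n^2\ell^dh^{d-1}v)^{-1/2}\big\}.$$
For $v\asymp\rho^y$ with $y\le y_*$, the choice $\ell=\rho^{\lambda_1(y)}\wedge n^{-1/d}$ and the inequality $T_{\rm in}(y)\le T_0$ give $E(v)\lesssim\rho$. Moreover, with $w=h^{d-1}v$,
$$E(v)\asymp(nw)^{-1/2}\vee\Big\{(n^2w)^{-\frac{2s}{4s+d}}\wedge v^{\frac{\alpha d}{2\beta+d}}(n^2w)^{-\frac\beta{2\beta+d}}\Big\}.$$
This is a piecewise power of $v$ with boundedly many pieces. Its exponents are nonzero because $\beta\ne d\alpha$. Hence
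$$E(u)+E(2u)+\dots+E(h)\lesssim\rho.\tag{6}$$

Put $\ell_2=\rho^{\lambda_2(y_*)}\wedge n^{-1/d}$. Since $T_{\rm out}(y_*)=T_0>2+\nu-y_*$,
$$u\big\{\ell_2^\alpha(\ell_2\wedge u)^\alpha+(n^2\ell_2^dh^{d-1}u)^{-1/2}\big\}\lesssim\rho.\tag{7}$$
By (3) and (7), $H^{\gamma-1}\asymp e(H)\lesssim\ell_2^{2\alpha}+\rho/u$. Also $u\ell_2\le h(\ell_2\wedge u)$. Using (7) once more,
$$u^{1+\alpha}H^{\gamma-1}\lesssim h^\alpha\rho.\tag{8}$$

### Step 3: The initial fit

Split the sample into a bounded number of equal folds. Partition $\mathcal X$ into cubes $B$ of side $H$, with centers $x_B$. Let $B^+\subset\mathcal X$ be a cube of side $C_3H$ containing $B$, concentric with it when possible. Compute $\widehat p$ and $\widehat Q$ on $B^+$ from the first fold. The constants $C_1,C_2,C_3$ are chosen large, in that order.

Fix a small $\iota>0$. Consider the event that the errors in Lemma 3, and the error of $\widehat Q$, are at most $n^\iota$ times their bounds. Using a high enough moment, its complement has probability $O(n^{-q})$. We clip the final estimator to $[-2,2]$, and set it to zero if any step is undefined. The complement then contributes $O(1/n)$ to the $L_q$ error, so we work on this event. On it,
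$$\sup_{B^+}|\widehat p-\tau|=o(H+|\tau(x_B)|).$$

If $|\widehat p(x_B)|>C_1H$, set $\widehat\tau=\widehat p$ on $B$. This can happen only if $|\tau|\ge H$ throughout $B$. Lemma 3 then bounds the error by $O\{H^{\gamma-1}|\tau(x)|\}$.

Otherwise $|\tau(x_B)|\le2C_1H$, so $B^+\subset D(\eta)$. Relabel and reflect the coordinates so that $\partial_d\widehat p(x_B)=\max_j|\partial_j\widehat p(x_B)|$. Then $\partial_d\tau\ge\eta/(2\sqrt d)$ on $B^+$. By the implicit function theorem, over the base of $B$ the zero set of $\tau$ in $B^+$ is a graph $x_d=\bar g(x')$. The function $\bar g$ has $\gamma$-Hölder norm at most $C_2$ and is within $C_2H$ of $(x_B)_d$.

Divide the base into cubes $U$ of side $h$. If $d=1$, the base is a point. Let $\mathcal G$ be the convex set of polynomials of degree at most $\lfloor\gamma\rfloor$ whose expansion at the center of $U$ has constant term within $C_2H$ of $(x_B)_d$ and other coefficients bounded by $C_2$. It contains the Taylor polynomial $g_*$ of $\bar g$, and $|g_*-\bar g|\lesssim\rho$ on $U$. The vertical $h$-neighborhood of the graph over $U$ of every $g\in\mathcal G$ lies in $B^+$.

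### Step 4: An estimating equation for the zero set

Let $\kappa$ be a bounded kernel on $[-1/2,1/2]$ with integral one and vanishing moments of orders $1,\dots,\lfloor\alpha\rfloor+\lfloor\gamma\rfloor$. Write $\kappa_v(t)=\kappa(t/v)/v$. For $g\in\mathcal G$ and $x'\in U$, abbreviating $g(x')$ to $g$, define
$$\psi_g(x',t)=\widehat p(x',g+t)-\widehat p(x',g),$$
$$F_g(x')=\int\kappa_u(t)\{N(x',g+t)-\psi_g(x',t)V(x',g+t)\}\,dt .$$
The expression in braces equals $V(x',g+t)\{\tau(x',g)+z(t)\}$, where
$$z(t)=(\tau-\widehat p)(x',g+t)-(\tau-\widehat p)(x',g).$$

For $|t|\le u$ we have $|z|\lesssim n^\iota uH^{\gamma-1}$. Also $z=z_0+O(u^\gamma)$, where $z_0$ is a polynomial in $t$ of degree at most $\lfloor\gamma\rfloor$ with no constant term. Similarly $V=V_0+O(u^\alpha)$, where $V_0$ has degree at most $\lfloor\alpha\rfloor$ in $t$. The kernel annihilates $V_0z_0$. By (8), for small $\iota$,
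$$\Big|\int\kappa_uVz\Big|\lesssim u^\gamma+n^\iota u^{1+\alpha}H^{\gamma-1}\lesssim\rho .$$

By the mean value theorem, $\tau(x',g)$ equals $g-\bar g$ times a value of $\partial_d\tau$ in $B^+$. Both $V$ and $\partial_d\tau$ oscillate by at most a negative power of $n$ on $B^+$. So, with $\widehat W=\widehat Q_{11}\partial_d\widehat p(x_B)\asymp1$, there is a $c>0$ such that
$$F_g/\widehat W=\{1+O(n^{-c})\}(g-g_*)+O(\rho),\tag{9}$$
uniformly over $U$ and $\mathcal G$.

Let $\|\cdot\|_U$ be the $L_2$ norm for the uniform distribution on $U$. Let $P$ be the corresponding projection onto polynomials of degree at most $\lfloor\gamma\rfloor$, with orthonormal basis $(\varphi_j)$. We estimate the coefficients of $PF_g$ by Lemma 1 on $S=U\times[-h/2,h/2]$.

For the term containing $N$, write
$$\kappa_u=\kappa_h+\sum_{v=u,2u,\dots,h/2}(\kappa_v-\kappa_{2v}).$$
The weight $h^{1-d}\varphi_j(\kappa_v-\kappa_{2v})$ is $v$-balanced. It has $L_1$ norm $O(1)$ and squared $L_2$ norm $O\{1/(h^{d-1}v)\}$. At its own optimal resolution, its error is $O\{E(v)\}$. The piece $\kappa_h$ has error $O\{E(h)\}$, because $\ell\le n^{-1/d}\le h$.

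For the term containing $V$, the weight $h^{1-d}\varphi_j\kappa_u\psi_g$ is $u$-balanced, since $\psi_g$ is a polynomial in $t$ with no constant term. Also $|\psi_g|\lesssim u$ on its support. We use resolution $\ell_2$.

By (6) and (7), a fresh fold yields an estimate $\widehat F_g$ for which $\|\widehat F_g-PF_g\|_U$ has conditional $L_q$ norm $O(\rho)$.

### Step 5: Iteration and anchoring

Start from any $g_0\in\mathcal G$. Let $g_{m+1}$ be the $\|\cdot\|_U$-projection of $g_m-\widehat F_{g_m}/\widehat W$ onto $\mathcal G$, using a fresh fold each time. Projection does not increase the distance to $g_*$. By (9),
$$\|g_{m+1}-g_*\|_U\lesssim n^{-c}\|g_m-g_*\|_U+\rho+\|\widehat F_{g_m}-PF_{g_m}\|_U .$$
After $\lceil1/c\rceil$ steps we obtain $\widehat g$. Equivalence of norms on polynomials shows that $\sup_U|\widehat g-\bar g|$ has $L_q$ norm $O(\rho)$.

For $x\in B$ with $x'\in U$, set $\widehat\tau(x)=\widehat p(x)-\widehat p(x',\widehat g(x'))$. Since $\tau(x',\bar g(x'))=0$,
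$$|\widehat\tau(x)-\tau(x)|\lesssim|x_d-\bar g(x')|\sup_{B^+}|\partial_d(\widehat p-\tau)|+|\widehat g(x')-\bar g(x')| .$$
Here $|x_d-\bar g(x')|\lesssim|\tau(x)|$. This case arises only when $\sup_{B^+}|\tau|\lesssim H$, so Lemma 3 bounds the supremum by $O(H^{\gamma-1})$ in $L_q$. ∎

## D Proof of Theorem 3

Say that a function has *size $a$ at scale $v\le1$* if its derivatives of order $j$ are $O(av^{-j})$, for $j$ up to a fixed integer above $\beta\vee\gamma$. Its $b$-Hölder norm is then $O(av^{-b})$ for $b\le\beta\vee\gamma$.

### Step 1: Hiding a perturbation of the CATE

**Lemma 5.** *Let $B$ be a cube of side $h$ and $B^\circ$ the concentric cube of side $h/2$. Let $u\le h$, $r\le1$ and $|\tau_0|\le5/4$. Suppose that*
$$\Delta=\Delta_0+\Delta_1+\tau_0\Delta_2,$$
*where each of the three summands is $O(r)$. Suppose that all the $\Delta_i$ are supported in $B^\circ$, and that $\Delta_0$ and $\Delta_1$ are supported in $\Sigma\subset B$. Suppose that $\Delta_1$ and $\Delta_2$ have sizes $r$ and $\varepsilon$ at scale $u$. Let $\ell_1,\ell_2\le h$ satisfy*
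$$r\lesssim\ell_1^\beta(\ell_1\wedge u)^\alpha,\qquad\varepsilon\lesssim\ell_2^\alpha(\ell_2\wedge u)^\alpha,\qquad n(\ell_1\vee\ell_2)^d\le c_*,$$
*where $c_*$ is a small constant. If $\Delta_i=0$ for $i=1$ or $2$, drop its condition and set $\ell_i=0$.*

*Then, for a small constant $c$ and each $\omega=\pm1$, there is a prior on pairs $(\pi,\mu)$ allowed by Definition 1 and equal to $(1/2,0)$ outside $B$, such that the two mixture laws of the sample with $\tau=\tau_0+\omega c\Delta$ satisfy*
$$\mathrm{KL}\lesssim n\int\Delta_0^2+n^2\ell_1^d|\Sigma|r^2+n^2\ell_2^d\int_B(r^2+\Delta_2^2).\tag{10}$$

*Proof.* **Construction.** Take $Y\in\{-1,1\}$, and write $\tilde A=2A-1$ and $\varpi=2\pi-1$. The conditional mass function
$$p=\tfrac14\big\{(1+\tilde A\varpi)(1+Y\mu)+\tilde AY(1-\varpi^2)\tau/2\big\}\tag{11}$$
has propensity score $\pi$, marginal regression $\mu$ and CATE $\tau$.

Choose a smooth $\chi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\chi^2(x-j)=1$. For $i=1,2$, let
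$$F_i(x)=\sum_j\epsilon_{ij}\chi(x/\ell_i-j),$$
where the $\epsilon_{ij}$ are independent uniform signs. Each $F_i$ is symmetric, has unit variance at every point, and has size 1 at scale $\ell_i$. Let $\Psi$ have size 1 at scale $h$, with support in $B$ and $\Psi=1$ on $B^\circ$. Put
$$\sigma_1=c^{1/3}\ell_1^\beta,\qquad\sigma_2=c^{1/3}\ell_2^\alpha,\qquad t=c\Delta_1/\sigma_1,$$
$$\zeta=\frac{(1-\sigma_2^2)t}{1+\sqrt{1+(1-\sigma_2^2)t^2}},\qquad w=1-\zeta^2-\sigma_2^2,\qquad z=cw\Delta_2/\sigma_2^2 .$$
If $\Delta_1=0$, set $\sigma_1=\zeta=0$. If $\Delta_2=0$, set $\sigma_2=z=0$. These choices ensure that
$$2\sigma_1\zeta=cw\Delta_1,\qquad\sigma_2^2z=cw\Delta_2.\tag{12}$$
The prior is
$$\varpi=\zeta F_1+\sigma_2\Psi\sqrt{1+\omega z}\,F_2,\qquad\mu=-\omega\sigma_1\Psi F_1 .$$

We have $|z|\lesssim c^{1/3}$. The function $\varpi$ is the sum of $\zeta F_1$, $\sigma_2\Psi F_2$ and $\sigma_2(\sqrt{1+\omega z}-1)F_2$. These have size $c^{1/3}v^\alpha$ at scale $v$, for $v=\ell_1\wedge u$, $\ell_2$ and $\ell_2\wedge u$ respectively. Also $\mu$ has size $c^{1/3}\ell_1^\beta$ at scale $\ell_1$. So, for small $c$, the model constraints hold and $1/20\le p\le1$.

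**Clusters.** Condition on the covariates. We decompose the sample into clusters, as Shen et al. (2020) do in variance estimation. Link two points of $B$ if their sup-norm distance is below $2\bar\ell$, where $\bar\ell=\ell_1\vee\ell_2$. Responses in different connected components are independent under each mixture, so the conditional divergences add.

For a single point, $\mathbb E\varpi=\mathbb E\mu=0$, and nothing depends on $\omega$ outside $B^\circ$. On $B^\circ$,
$$\mathbb E\{2\varpi\mu+(1-\varpi^2)\tau\}=-2\omega\sigma_1\zeta+(w-\omega\sigma_2^2z)(\tau_0+\omega c\Delta).$$
By (12), the part that is odd in $\omega$ is $\omega cw\Delta_0$. Singletons therefore contribute the first term of (10).

Now take a component with $k\ge2$ points, and let $P_\pm$ be its two mass functions. Call a point *paired* if another point lies within $2\ell_2$ of it.

Suppose first that no point is paired and none lies in $\Sigma$. The values of $F_2$ are then independent. Averaging over them leaves factors that depend on $\omega$ only through $\omega F_1$, by the calculation for singletons. Symmetry of $F_1$ gives $P_+=P_-$.

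In all cases we claim that
$$|P_+-P_-|\lesssim k^2\Big\{r+\max_{i\text{ paired}}|\Delta_2(X_i)|\Big\}.\tag{13}$$
We pass from one mixture of products of (11) to the other in three moves.

1. Replace $\tau$ by $\tau_0$ in both. This costs $O(kr)$.
2. Reverse the sign of $\mu$. If $\zeta$ were zero, this would cost nothing, by symmetry of $F_1$. The cost is thus a mixed second difference in the amplitudes of $\zeta F_1$ and $\mu$. It is $O(k^2\sigma_1\sup|\zeta|)=O(k^2r)$.
3. Change the coefficient $s_i$ of $F_2(X_i)$ from $\sigma_2\Psi\sqrt{1+z}$ to $\sigma_2\Psi\sqrt{1-z}$, one point at a time. The derivative of the mixture in $s_i$ vanishes when all the $s_j$ are zero, so it is $O(k\sigma_2)$. Each change costs $O\{k\sigma_2^2|z(X_i)|\}=O\{k|\Delta_2(X_i)|\}$. If point $i$ is not paired, average over $F_2(X_i)$ first. Its factor then depends on $s_i$ only through $-\tilde A_iY_is_i^2\tau_0/8$, and the cost is $O(\sigma_2^2|z\tau_0|)=O(r)$.

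This proves (13). Bounding KL by $\chi^2$, the components with at least two points contribute at most a constant times
$$\sum_{i\ne j}C^{k_i}\Big[r^21\{X_i\in\Sigma,\ |X_i-X_j|_\infty<2\bar\ell\}+\{r^2+\Delta_2^2(X_i)\}1\{|X_i-X_j|_\infty<2\ell_2\}\Big].$$
The sum is over points in $B$, and $k_i$ is the size of the component containing $i$.

Condition on a linked pair $X_i,X_j$. If $k_i\ge m+2$, some $m$ other points are joined to them by a forest rooted at $i$ and $j$. There are $2(m+2)^{m-1}$ such forests on a given vertex set. So this event has probability at most
$$\binom nm\,2(m+2)^{m-1}(C\bar\ell^d)^m\lesssim(C'c_*)^m .$$
For small $c_*$, the conditional expectation of $C^{k_i}$ is therefore bounded. Integrating over $X_i$ and $X_j$ gives (10). ∎

### Step 2: Reduction to testing

Place independent copies of this construction on disjoint cubes $B_j$, with independent uniform signs $\omega_j$. In each application below, $\Delta$ has size $r\asymp h^\gamma$ at scale $h$, so the CATE remains $\gamma$-smooth.

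Suppose that, on a set $E_j\subset B_j$, the sign of $\tau-\theta$ is $\omega_j$ and $|\tau-\theta|\gtrsim\delta$. For $x\in E_j$, the indicator $1\{x\in\widehat\Gamma\}$ is a test of $\omega_j$. Given the other signs, its two error probabilities sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). Hence, if (10) is bounded,
$$\inf_{\widehat\Gamma}\sup\mathbb E\,d_H(\widehat\Gamma,\Gamma)\gtrsim\delta\sum_j|E_j|.\tag{14}$$

Let $\psi$ be a rescaled copy of a fixed smooth radial bump with values in $[0,1]$. We take it to be supported in $B^\circ$, equal to 1 on the central ball of radius $h/8$, and to have $1/2$ as a regular value. We use two settings of Lemma 5 repeatedly, both with $u=h$.

**(i)** Take $h^\gamma\asymp r=r_n$ and $\Delta=r\psi$. If $T_s=2+d/\gamma$, put $\Delta_0=\Delta$, and (10) is of order $nh^dr^2\asymp1$. Otherwise put $\Delta_1=\Delta$ and $\ell_1=r^{1/(2s)}$. Then (10) is of order $n^2\ell_1^dh^dr^2\asymp1$, and $n\ell_1^d\asymp1/(nh^dr^2)\to0$.

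**(ii)** Take $\Delta=\tau_0\Delta_2$, $h^\gamma\asymp r$ and $\ell_2=\varepsilon^{1/(2\alpha)}$, with
$$(r,\varepsilon)=(a_n(\theta),\,a_n(\theta)/|\theta|)\qquad\text{or}\qquad(r,\varepsilon)=(H^\gamma,H^{\gamma-1}).$$
In both cases $\varepsilon\ge r$, and (10) is of order $n^2\ell_2^dh^d\varepsilon^2\asymp1$. We need this setting only when $r\ge Cr_n$ for a large $C$, since otherwise (i) suffices. Then $n\ell_2^d\lesssim1/(nh^dr^2)$ is below $c_*$, which also gives $\varepsilon\le1$. If $\alpha=0$, then $\varepsilon=1$ and we may take $\ell_2$ arbitrarily small.

In both settings, $\ell_i\le n^{-1/d}\le h$.

### Step 3: The margin model

Let $r$ be $r_n$ or $a_n(\theta)$. Put $R=r^{\xi/d}/4$ and $h=r^{1/\gamma}/(8\sqrt d)$, and let $x_0$ be the center of $\mathcal X$. Take
$$\tau_0(x)=\theta+cr/2+c|x-x_0|^\gamma\,\vartheta(|x-x_0|/R),$$
where $\vartheta$ is smooth, nondecreasing, zero on $[0,1]$ and one on $[2,\infty)$. Its $\gamma$-Hölder norm is bounded uniformly in $R$.

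Since $\xi\gamma\le d$, the ball of radius $R$ about $x_0$ contains disjoint cubes of side $h$ with total volume $\asymp r^\xi$. On each take $\Delta=r\psi$, so that $\tau-\theta=cr(1/2+\omega_j\psi)$. Use setting (i), or setting (ii) with $\Delta_2=r\psi/\tau_0$. In the latter case $r\le|\theta|$, so $\Delta_2$ has size $r/|\theta|$, as required.

We check Assumption 1. For $t\le cr/4$, the set $\{|\tau-\theta|\le t\}$ has volume $\lesssim r^\xi t/r\lesssim t^\xi$, because $1/2$ is a regular value and $\xi\le1$. For $cr/4<t\le1$, its volume is $\lesssim R^d+t^{d/\gamma}\lesssim t^\xi$.

Now (14), with $E_j=\{\psi=1\}$ and $\delta=r$, gives the lower bound $r^{1+\xi}$.

### Step 4: The regular model

Fix a smooth function $\tau_*$ with $|\tau_*|\le1/4$ that equals $x_d-1/2$ near $x_0$ and whose zero set is a regular compact hypersurface inside $(0,1)^d$. Put $\tau_0=\theta+\tau_*$. The perturbations below tend to zero in $C^1$, so Assumption 2 holds. In each case we place $\asymp h^{1-d}$ cubes near $x_0$, centered on a hyperplane.

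**The bound $r_n^2$.** Center the cubes on $\{\tau_0=\theta\}$ and use (i). The set $E_j=\{\psi=1,\ |\tau_0-\theta|\le cr_n/2\}$ has volume $\asymp h^{d-1}r_n$. Apply (14) with $\delta=r_n$.

**The bound $b_n(\theta)^2$.** We may assume $b_n(\theta)\ge Cr_n$. Use the same hyperplane and setting (ii), with $h=r^{1/\gamma}$ and $\Delta_2=\operatorname{sign}(\theta)\varepsilon\psi$. Take the first choice of $(r,\varepsilon)$ if $|\theta|\ge H$, in which case $h\le|\theta|$. Take the second choice otherwise.

In either case $\Delta=\tau_0\Delta_2$ has size $\varepsilon(|\theta|\vee h)=h^\gamma$ at scale $h$, and $\varepsilon|\theta|=b_n(\theta)$. Apply (14) with $\delta=b_n(\theta)$ and $E_j=\{\psi=1,\ |\tau_0-\theta|\le c\delta/4\}$.

**The bound $\rho_n^2$.** It remains to treat $T_*>T_s$ and $b_n(\theta)\le\rho$, where $\rho=\rho_n$. Put $r=\rho$ and $h=\rho^{1/\gamma}$. Since $T_0<T_*$, we have $h=o(H)$. It follows that $|\theta|\le h^\gamma/H^{\gamma-1}=o(h)$.

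Center the cubes on $\{\tau_0=0\}$ and take $\Delta=\rho\psi$. Choose $y$ with $T_{\rm in}(y)\wedge T_{\rm out}(y)=T_0$, and put $u=\rho^y\le h$. Define
$$\Delta_2=\Delta\,\vartheta(|\tau_0|/u)/\tau_0,\qquad\ell_2=\rho^{\lambda_2(y)} .$$
Then $\Delta_2$ has size $\rho/u\le\ell_2^\alpha(\ell_2\wedge u)^\alpha$ at scale $u$, and $\int_B(\rho^2+\Delta_2^2)\lesssim\rho^2h^{d-1}/u$. The last term of (10) is thus at most of order
$$n^2\ell_2^d\rho^{2+\nu-y}=n^2\rho^{2T_{\rm out}(y)}\le1 .$$
Because $n\rho^{2+\nu-y}\to\infty$, this also shows that $n\ell_2^d\to0$.

The remainder $\Delta-\tau_0\Delta_2$ has size $\rho$ at scale $u$. It is supported on a set $\Sigma$ of volume $O(h^{d-1}u)$. There are two cases.

- If $2+\nu+y\ge T_0$, take the remainder as $\Delta_0$. It contributes $O(n\rho^{2+\nu+y})=O(1)$ to (10).
- Otherwise take it as $\Delta_1$, with $\ell_1=\rho^{\lambda_1(y)}$, so that $\rho\le\ell_1^\beta(\ell_1\wedge u)^\alpha$. Its contribution is of order $n^2\ell_1^d\rho^{2+\nu+y}=n^2\rho^{2T_{\rm in}(y)}\le1$. Since $n\rho^{2+\nu+y}\to\infty$, we also have $n\ell_1^d\to0$.

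So Lemma 5 applies and (10) is bounded. As $|\theta|=o(h)$, the set $E_j=\{\psi=1,\ |\tau_0-\theta|\le c\rho/2\}$ has volume $\asymp h^{d-1}\rho$. Inequality (14) gives the lower bound $\rho^2$. ∎
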